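# Structured Dynamic Pricing under Drift: The Exact Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm sets prices across customer segments while the parameters of demand drift. Existing theory gives the optimal regret of such problems up to constant or logarithmic factors. We determine it to first order. When the parameters of a smooth demand model follow a Gaussian random walk with small step size $\varepsilon$, the least regret per period over all policies is $(\bar K+o(1))\varepsilon^{2/3}$, where $\bar K$ is the average value of an explicit experimental-design problem. The result needs a constant-rank condition, which holds for linear, logit, probit and Poisson demand. The optimum is attained by projected stochastic gradient descent (PSGD) with two step sizes and rare price experiments. In the long run it is attained without knowledge of the drift. When optimal prices leave one direction of the parameter unidentified, the same formula gives the exact local minimax constant in the $B^{1/3}T^{2/3}$ law for adversarial drift with a lag-wise quadratic budget $B$. For spatially autoregressive linear markets we obtain the constant in closed form.

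## 1 Introduction

An online seller can revise its prices in every period and every customer segment, but the demand it faces keeps changing. Sales at the price that looks best reveal the level of demand and say little about its slope. The seller must therefore keep experimenting, and what it learns keeps going stale.

Bhuyan et al. (2023) asked how the resulting regret depends on the drift, on the network linking the segments, and on the traffic in each segment. For a given market, a rate of growth cannot settle this, because the network and the traffic enter through the constant. We find the optimal regret itself, up to lower-order terms.

### 1.1 Streamed Demand Set-up

In period $t$ the firm sees covariates $x_t$, drawn independently from a known law $Q$ with full support on a compact metric space $\mathcal X$. It posts a price vector $p_t$ from a compact convex set $\mathcal P\subset\mathbb R^L$. It then observes sales $y_t$ with density $f_{\theta_t}(\cdot\mid x_t,p_t)$. Sales may be correlated across segments. The unobserved parameter $\theta_t$ lies in a compact convex set $\Theta\subset\mathbb R^d$ and evolves exogenously.

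Let $\mathrm{Rev}(\theta,x,p)$ be the expected revenue and $p^*(\theta,x)$ its maximizer. The regret of a possibly randomized policy is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Delta(\theta_t,x_t,p_t),\qquad \Delta(\theta,x,p)=\mathrm{Rev}(\theta,x,p^*(\theta,x))-\mathrm{Rev}(\theta,x,p).$$
The benchmark knows $\theta_t$ but not the transitory shocks in $y_t$.

### 1.2 Drift Structures

**Random drift.** Let $D$ be a nonempty open set whose closure lies in the interior of $\Theta$, and let $\Sigma\succ0$. Draw $\theta_1$ uniformly from $D$ and set
$$\theta_{t+1}=\theta_t+\varepsilon\Sigma^{1/2}Z_t,\qquad Z_t\ \text{i.i.d. } N(0,I),\tag{1}$$
except that a step ending outside $D$ is cancelled. This chain is stationary and reversible.

**Adversarial drift.** The path is fixed in advance and extended as a constant before time $1$ and after time $T$. It satisfies
$$\sum_{t\in\mathbb Z}|\theta_{t+j}-\theta_t|^2\le jB\qquad\text{for every lag } j\ge1.\tag{2}$$
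Both gradual and abrupt changes are allowed. Keskin and Zeevi (2017) bound the sum of squared increments along every partition by $B$. Their condition implies (2), by splitting the sum according to $t\bmod j$.

### 1.3 Our Contributions and Related Work

Theorems 3.1 and 3.3 together give our main result. Under (1), uniformly over horizons $T\ge\varepsilon^{-2}$,
$$\inf_{\text{policies}}\frac{\mathrm{Reg}_T}{T}=(\bar K+o(1))\,\varepsilon^{2/3},\qquad \bar K=\frac1{|D|}\int_DK(\theta;\Sigma)\,d\theta,$$
with $K$ defined in (3). Theorem 3.4 is the adversarial counterpart. We know of no earlier matching constants for pricing with drifting demand in the regime where experiments are necessary.

**1) Dynamic pricing with drift.** Keskin and Zeevi (2017) established the order $B^{1/3}T^{2/3}$ for linear demand. Jiang and Zhao (2026) obtained it adaptively for generalized linear demand with covariates, up to logarithmic factors. The bound stated by Bhuyan et al. (2023), evaluated on (1) with the best constant step, has order $\varepsilon^{1/2}$ per period. We take the PSGD template and the spatial model from that paper, but use none of its results.

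**2) Dual control.** Problem (1) is a dual control problem in the sense of Feldbaum (1960). Related models of experimentation in a changing market appear in Balvers and Cosimano (1990) and Keller and Rady (1999). Box and Jenkins (1962) and Little (1966) tuned a permanent perturbation together with exponential smoothing. The balance behind our scalar formula (4) goes back to that work. We prove that no policy does better, and we treat nonlinear models in any dimension.

**3) Stationary problems.** Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) traced $\sqrt T$ regret to uninformative prices. Ziemann and Sandberg (2022) used the kernel of the Fisher information for lower bounds in adaptive control. Wang et al. (2024) design exploration by minimizing an approximation to regret. The preprint arXiv:2612.11287 studies sharp constants in the $\sqrt T$ regime.

**4) Techniques.** The upper bound combines constant-gain tracking (Benveniste et al., 1990) with two time scales (Borkar, 1997). The lower bound builds on van Trees inequalities (Bobrovsky and Zakai, 1975; Gill and Levit, 1995) and on integration by parts along adapted directions (Bismut, 1981). Passing from a Gaussian prior to a quadratic class is the idea of Pinsker (1980).

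## 2 Proposed PSGD Algorithm

### 2.1 Assumptions

These assumptions hold throughout.

**Assumption 2.1.** The functions $\log f$ and $\mathrm{Rev}$ are smooth in $(\theta,p)$ near $\Theta\times\mathcal P$. They and their derivatives are jointly continuous in $(\theta,x,p)$. The function $\log f$ and each of its derivatives is bounded in absolute value by some $b(y)$ with $\int(1+b(y))^q\sup_{\theta,x,p}f_\theta(y\mid x,p)\,dy<\infty$ for all $q$.

**Assumption 2.2.** The maximizer $p^*(\theta,x)$ is unique and interior to $\mathcal P$, and $\nabla_p^2\mathrm{Rev}\prec0$ there.

**Assumption 2.3.** There is a price distribution $\xi_0$ such that, when $(x,p)\sim Q\otimes\xi_0$, the parameter is identifiable on $\Theta$ and has positive definite Fisher information.

### 2.2 Hidden Directions

Let $F(\theta,x,p)$ be the Fisher information of one observation. Put
$$\bar F(\theta,\vartheta)=\int F(\theta,x,p^*(\vartheta,x))\,Q(dx),\qquad H(\theta)=\ker\bar F(\theta,\theta).$$
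The subspace $H(\theta)$ consists of the directions that stay hidden under optimal pricing. Call an interior point $\theta_0$ *regular* if $\bar F$ has constant rank near $(\theta_0,\theta_0)$.

**Proposition 2.1.** *Suppose $f_\theta(y\mid x,p)=g(y\mid\mu,x)$ for an index $\mu=\mu(\theta,x,p)$, where $g$ has nonsingular Fisher information in $\mu$.*

*(a) If $\mu=A(x,p)\theta$ with $A$ continuous, and $A$ and $\mathrm{Rev}$ are real-analytic in $(\theta,p)$, then almost every point is regular.*

*(b) If there are no covariates and $\partial_\theta\mu$ has full row rank, then every interior point is regular.*

### 2.3 Optimal Experimentation

The loss caused by a small estimation error is measured by
$$\Gamma(\theta,x)=-\tfrac12(\partial_\theta p^*)^\top\,\nabla_p^2\mathrm{Rev}(\theta,x,p^*)\,(\partial_\theta p^*),\qquad\Gamma(\theta)=\int\Gamma(\theta,x)\,Q(dx).$$
Let the columns of $U$ be a basis of $H(\theta)$. A *design* is a finite measure $\nu$ on $\mathcal X\times\mathcal P$. Its information about the hidden directions is $M_\nu=\int U^\top F(\theta,x,p)U\,d\nu$. When $M_\nu\succ0$, let $P_\nu$ be the positive definite solution of
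$$P_\nu M_\nu P_\nu=(U^\top\Sigma^{-1}U)^{-1}.$$
Define
$$K(\theta;\Sigma)=\inf_{\nu:\,M_\nu\succ0}\Big\{\int\Delta(\theta,x,p)\,d\nu+\operatorname{tr}\big(U^\top\Gamma(\theta)U\,P_\nu\big)\Big\},\tag{3}$$
with $K=0$ if $H(\theta)=\{0\}$.

This value is unchanged by a change of basis or a linear reparameterization. We may therefore normalize $\Sigma=I$ and take $U$ orthonormal. Then $P_\nu=M_\nu^{-1/2}$, and we write $K(\theta)$.

**Proposition 2.2.** *(a) $K$ is bounded in $\theta$, locally uniformly in $\Sigma$. It is upper semicontinuous in $(\theta,\Sigma)$ at regular $\theta$. It is positive exactly when $U^\top\Gamma U\ne0$.*

*(b) In (3) it suffices to use designs $\kappa\,Q(dx)\,\xi(dp\mid x)$, with $\kappa>0$ and $\xi$ a Markov kernel.*

*(c) If $H(\theta)$ is spanned by one vector $v\neq0$, then*
$$K(\theta;\Sigma)=3\left(\frac{(v^\top\Gamma v)^2}{4\,\iota\; v^\top\Sigma^{-1}v}\right)^{1/3},\qquad\iota=\sup_{x,\;p\ne p^*(\theta,x)}\frac{v^\top F(\theta,x,p)v}{\Delta(\theta,x,p)}.\tag{4}$$

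### 2.4 Proposed Pricing Policy

Take $\Sigma=I$ and put $h=\varepsilon^{1/3}$. We first describe the policy near a centre $\theta_0$.

Let $U$ and $V$ be orthonormal bases of $H(\theta_0)$ and its orthogonal complement. Fix a design $(\kappa,\xi)$ with cost $\kappa\Delta_\xi=\int\Delta(\theta_0,x,p)\,d\nu$, and put $\Lambda=M_\nu^{1/2}\succ0$. If $H(\theta_0)=\{0\}$, take $\kappa=0$. For a small radius $r$, let
$$\mathcal C=\{\theta_0+Ua+Vb:\ |a|\le r^{2/3},\ |b|\le3r\}.$$

**Algorithm 1 (two-speed PSGD).** Start from $\vartheta_1$ with $|\vartheta_1-\theta_0|\le r$. In period $t$:

1. With probability $\kappa h^2$, *experiment*: draw $p_t\sim\xi(\cdot\mid x_t)$ and set $G_t=h^2U\Lambda^{-1}U^\top$.
2. Otherwise *earn*: post $p_t=p^*(\vartheta_t,x_t)$ and set $G_t=h^3(1-\kappa h^2)^{-1}\bar F(\theta_0,\theta_0)^+$, where $+$ denotes the pseudo-inverse.
3. Update and project: $\vartheta_{t+1}=\Pi_{\mathcal C}\big(\vartheta_t+G_t\nabla_\theta\log f_{\vartheta_t}(y_t\mid x_t,p_t)\big)$.

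The global policy has a tolerance $\delta$. Give each point of $\bar D$ a design within $\delta$ of the infimum (3), and a small radius $r\le\delta$ specified in Appendix B.2. Choose finitely many centres $\theta^{(i)}$ whose open balls of radius $r_i/3$ cover $\bar D$.

Work in epochs of $\lceil h^{-5}\rceil$ periods. Begin each epoch with $\lceil h^{-5/2}\rceil$ prices drawn from $\xi_0$. Let $\tilde\theta$ maximize the likelihood of these pilot observations over an $h$-net of $\Theta$ with $O(h^{-d})$ points. For the rest of the epoch, run Algorithm 1 from $\tilde\theta$, using the first centre with $|\tilde\theta-\theta^{(i)}|\le r_i/2$. If there is none, post arbitrary prices.

## 3 Theoretical Results

In Sections 3.1 and 3.2 the drift is (1), and almost every point of $D$ is assumed regular.

### 3.1 Upper Bound on Regret of the Proposed Algorithm

**Theorem 3.1.** *If $\delta\to0$ sufficiently slowly as $\varepsilon\to0$, the policy of Section 2.4 satisfies*
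$$\limsup_{\varepsilon\to0}\ \sup_{T\ge\varepsilon^{-2}}\frac{\mathrm{Reg}_T}{T\varepsilon^{2/3}}\le\bar K.$$

**Corollary 3.2.** *Suppose the firm observes its realized revenue, a function of $(x_t,p_t,y_t)$ with conditional mean $\mathrm{Rev}$ and bounded conditional variance. Then a single policy, depending on neither $\varepsilon$ nor $\Sigma$, satisfies for every $\Sigma\succ0$*
$$\limsup_{\varepsilon\to0}\ \limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{T\varepsilon^{2/3}}\le\bar K.$$

### 3.2 Lower Bound on Regret of Any Policy

**Theorem 3.3.** *Even among policies that know $\varepsilon$, $\Sigma$ and $T$,*
$$\liminf_{\varepsilon\to0}\ \inf_{T\ge\varepsilon^{-2}}\ \inf_{\text{policies}}\frac{\mathrm{Reg}_T}{T\varepsilon^{2/3}}\ge\bar K.$$

Thus the Bayes-optimal policy, which may use the entire posterior distribution, gains nothing over two-speed PSGD at this order.

### 3.3 Adversarial Drift

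Let $\mathrm{Reg}^*(T,B,r)$ be the minimax regret over paths that satisfy (2) and stay within distance $r$ of $\theta_0$.

**Theorem 3.4.** *Let $\theta_0$ be regular with $\dim H(\theta_0)=1$. Let $B=B_T$ satisfy $1\le B\le T^{1-c}$ for some $c>0$. Then*
$$\lim_{r\to0}\liminf_{T\to\infty}\frac{\mathrm{Reg}^*(T,B,r)}{B^{1/3}T^{2/3}}=\lim_{r\to0}\limsup_{T\to\infty}\frac{\mathrm{Reg}^*(T,B,r)}{B^{1/3}T^{2/3}}=K(\theta_0;I).$$

## 4 Outline of Proofs and Overview of Techniques

In this section $\Sigma=I$, $\Gamma_0=U^\top\Gamma(\theta_0)U$ and $\dot\theta_t=\theta_{t+1}-\theta_t$.

### 4.1 Proof Sketch of Theorem 3.1

The visible directions are tracked with memory $h^{-3}$, and their error is negligible. The hidden directions are tracked with memory $h^{-4}$ and error of order $h$.

For symmetric $0\prec A\prec I$, define the filter $(\mathcal K_Av)_t=\sum_{s<t}(I-A)^{t-1-s}v_s$. The filtered drifts are
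$$w=\mathcal K_{h^4\Lambda}U^\top\dot\theta,\qquad w'=\mathcal K_{h^3}V^\top\dot\theta.$$

**Proposition 4.1.** *Fix an interior centre $\theta_0$ and a design. There is a constant $C$ such that the following holds for all small $r$, with $R=r^{2/3}$. For every fixed path within distance $r$ of $\theta_0$, Algorithm 1 satisfies*
$$\begin{aligned}\mathrm{Reg}_T\le{}&h^2T\Big\{\kappa\Delta_\xi+\tfrac12\operatorname{tr}(\Gamma_0\Lambda^{-1})+CR+o(1)\Big\}+\sum_{t\le T}\big(w_t^\top\Gamma_0w_t+CR|w_t|^2\big)\\&+\frac CR\Big(\sum_{t\le T}|w_t'|^2+h^{-4}|\theta_1-\vartheta_1|^2\Big).\end{aligned}\tag{5}$$
*The $o(1)$ refers to $h\to0$. It is uniform over paths, starting points, and horizons bounded by a fixed power of $1/h$.*

For a random walk, the term $w_t^\top\Gamma_0w_t$ supplies a second copy of $\frac12\operatorname{tr}(\Gamma_0\Lambda^{-1})$, which gives (3). At the optimum, experiments, sampling noise and lag each cause one third of the regret.

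### 4.2 Proof Sketch of Theorem 3.3

Let $\bar\theta_t$ be the posterior mean. Regret splits into a deliberate part $\Delta(\bar\theta_t,x_t,p_t)$ and an estimation part. The usual argument bounds information by total regret. This loses a constant factor, because it counts estimation error as exploration. We show that only the deliberate part buys information.

Near a regular $\theta_0$, choose a smooth orthonormal basis $U(\theta,\vartheta)$ of $\ker\bar F(\theta,\vartheta)$ with $U(\theta_0,\theta_0)=U$. Put
$$J(\theta,\vartheta,x,p)=U(\theta,\vartheta)^\top F(\theta,x,p)\,U(\theta,\vartheta).$$
Define the cost of information at $\theta_0$ by
$$c(M)=\inf\Big\{\int\Delta(\theta_0,x,p)\,d\nu:\ M_\nu\succeq M\Big\}.$$

**Lemma 4.2.** *If $\theta,\vartheta$ lie within a small distance $\varrho$ of $\theta_0$, then for all $x$ and $p$,*
$$c\big(J(\theta,\vartheta,x,p)\big)\le(1+C\varrho)\,\Delta(\vartheta,x,p).$$

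We then perturb the parameter path along a smoothed version of $U(\theta_t,\bar\theta_t)$. This direction follows the firm's own beliefs.

To state the result, let $\chi$ be a smooth map with bounded derivatives from $\mathbb R^d$ into a small ball around $\theta_0$, equal to the identity near $\theta_0$. Its only role is to keep the model defined on negligible events.

**Proposition 4.3.** *Let $\theta_0$ be regular, and let demand in period $t$ have parameter $\chi(\theta_t)$, where*
$$\theta_1=\theta_0,\qquad\theta_{t+1}-\theta_0=(1-\eta)(\theta_t-\theta_0)+\varepsilon Z_t.$$
*Suppose either (i) $\eta=0$ and $T=\lfloor h^{-9/2}\rfloor$, or (ii) $\eta=h^{9/2}$ and $T\ge h^{-6}$. Then, uniformly over policies,*
$$\mathrm{Reg}_T\ge(K(\theta_0)-o(1))\,h^2T.$$

### 4.3 Proof Sketch of Theorem 3.4

The squared error of exponential smoothing is a positive mixture of the sums in (2). Hence no admissible path is harder to smooth than a random walk.

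**Lemma 4.4.** *If a path satisfies (2), then for every scalar $\lambda\in(0,1)$,*
$$\sum_t|(\mathcal K_\lambda\dot\theta)_t|^2\le\frac B{\lambda(2-\lambda)}.$$

## 5 Worked Examples

In these examples $n_l$ is the traffic in segment $l$ and $N=\operatorname{diag}(n_l)$. The network matrix $W$ is symmetric with $I-\rho W\succ0$, and $\rho,\tau,\sigma$ are known. Price sensitivities are positive, and $\mathcal P$ contains the optimal prices in its interior.

**Set-up 1 (probit segments).** A customer in segment $l$ buys if $\alpha_l-\beta p_l+\zeta_l+\sigma Z>0$. Here $Z$ is an individual standard normal shock, and $\zeta\sim N(0,\tau^2(I-\rho W)^{-2})$ is redrawn each period. This is the model of Bhuyan et al. with segment indicators as covariates.

Let $\theta=(\alpha,\beta)$. Mean sales have an invertible Jacobian in the index $\alpha-\beta p$, so the information $\mathcal I$ about the index is nonsingular. Every point is regular, and $H(\theta)$ is spanned by $v=(p^*,1)$. All three theorems apply, with
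$$v^\top Fv=(p-p^*)^\top\mathcal I(\alpha-\beta p)\,(p-p^*)$$
in (4).

**Set-up 2 (linear demand on a network).** Let $y=\alpha-\beta p+\text{noise}$, with revenue $p^\top Ny$. The noise is Gaussian with covariance $S=\sigma^2N^{-1}+\tau^2(I-\rho W)^{-2}$. With $v=(p^*,1)$ and $u=p-p^*$,
$$\Delta=\beta u^\top Nu,\qquad v^\top Fv=u^\top S^{-1}u,\qquad v^\top\Gamma v=\frac{p^{*\top}Np^*}{4\beta}.$$
Formula (4) gives
$$K=\frac34\left(\frac{(p^{*\top}Np^*)^2\;\lambda_{\min}(N^{1/2}SN^{1/2})}{\beta\;v^\top\Sigma^{-1}v}\right)^{1/3}.$$

The network can enter twice.

- With equal traffic $n$ and $\rho>0$, the eigenvalue is $\sigma^2+n\tau^2(1-\rho\omega_*)^{-2}$, where $\omega_*$ is the least eigenvalue of $W$. An optimal experiment moves prices along the corresponding eigenvector.
- If preferences also drift spatially, with $\Sigma=\operatorname{diag}(s_\alpha^2(I-\rho W)^{-2},s_\beta^2)$, then $v^\top\Sigma^{-1}v=s_\beta^{-2}+s_\alpha^{-2}|(I-\rho W)p^*|^2$.

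For one product with unit traffic and noise variance $\sigma^2$, the constant in Theorem 3.4 is
$$\frac34\left(\frac{\sigma^2p^{*4}}{\beta(1+p^{*2})}\right)^{1/3}.$$

**Set-up 3 (separate sensitivities).** In Set-up 2, give each segment its own $\beta_l$. Let the pairs $(\alpha_l,\beta_l)$ drift independently with covariances $\Sigma_l$, and put $s_l^{-2}=(p_l^*,1)\Sigma_l^{-1}(p_l^*,1)^\top$. Now $\dim H=L$.

In the basis $s_l(p_l^*,1)$, the matrix $U^\top\Gamma U$ is diagonal, $P_\nu=M_\nu^{-1/2}$, and the cost of $\nu$ depends only on the diagonal of $M_\nu$. Jensen's inequality gives $(M^{-1/2})_{ll}\ge M_{ll}^{-1/2}$, so it is optimal to perturb one segment at a time. Hence
$$K=\frac34\sum_ln_l\left(\frac{p_l^{*4}s_l^2}{\beta_l\,(S^{-1})_{ll}}\right)^{1/3}.$$
For a segment priced in isolation, $S_{ll}$ replaces $1/(S^{-1})_{ll}$. Pooling thus replaces each segment's noise variance by its conditional variance given the others.

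## 6 Discussion and Future Work

Our results keep $d$ and $L$ fixed and give no rate for the $o(1)$ terms. When $K=0$, which can happen with rich covariates, they say only that the regret per period is $o(\varepsilon^{2/3})$.

Three questions remain open. The first is the constant for models that are irregular on a set of positive measure. The second is the adversarial constant when $\dim H>1$. The third is the constant for the smaller class of Keskin and Zeevi (2017), to which only the upper bound of Theorem 3.4 transfers.

## A Organization of the Appendix

Appendix B proves the theorems and Propositions 4.1 and 4.3. Appendix C proves the other statements.

We write $\|\cdot\|_q$ for the $L^q$ norm, and $O(h^\infty)$ for a quantity that is $O(h^q)$ for every $q$. Assumption 2.1 permits differentiation under the integral, so $F$ is smooth and scores have bounded moments of all orders.

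By Assumption 2.2, compactness and the implicit function theorem, $p^*$ is smooth in $\theta$ and
$$\Delta(\theta,x,p)\asymp|p-p^*(\theta,x)|^2,\qquad\tfrac12\nabla_\theta^2\Delta(\theta,x,p)\big|_{p=p^*(\theta,x)}=\Gamma(\theta,x).\tag{6}$$
For $\theta,\vartheta$ within $O(R)$ of $\theta_0$ and $e=\theta-\vartheta$, Taylor expansion gives
$$\int\Delta(\theta,x,p^*(\vartheta,x))\,Q(dx)=e^\top\Gamma(\theta_0)e+O(R|e|^2),\tag{7}$$
$$\mathbb E_\theta[\nabla_\theta\log f_\vartheta(y\mid x,p)\mid x,p]=F(\theta_0,x,p)\,e+O(R|e|).\tag{8}$$

## B Detailed Proofs of Theorems 3.1, 3.3 and 3.4

### B.1 Proof of Proposition 4.1

Constants here do not depend on $r$, $h$ or $T$. Write $\vartheta_t=\theta_0+Ua_t+Vb_t$ and
$$e_t=\theta_t-\vartheta_t,\qquad z_t=U^\top e_t,\qquad z_t'=V^\top e_t.$$

**Step 1: the recursions.** Experiments change only $a_t$, and earning periods change only $b_t$. By (8), the updates before projection are
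$$\begin{aligned}a_{t+1}&=a_t+h^4\Lambda z_t+h^4O(|z_t'|+R|e_t|)+\zeta_t,\\ b_{t+1}&=b_t+h^3z_t'+h^3O(R|e_t|)+\zeta_t',\end{aligned}\tag{9}$$
where $\zeta_t,\zeta_t'$ are martingale differences. Conditionally on the past, for $q\ge2$,
$$\mathbb E\,\zeta_t\zeta_t^\top\preceq(1+CR)h^6I,\qquad\mathbb E|\zeta_t|^q\le C_qh^{2q+2},\qquad\mathbb E|\zeta_t'|^q\le C_qh^{3q}.$$
The first bound holds because an experiment has probability $\kappa h^2$, its gain is $h^2\Lambda^{-1}$, and $U^\top$ times its score has second moment $\Lambda^2/\kappa+O(R)$.

Put $u=\mathcal K_{h^4\Lambda}\zeta$ and $u'=\mathcal K_{h^3}\zeta'$. Since
$$h^6\sum_{j\ge0}(I-h^4\Lambda)^{2j}\preceq(1+o(1))\,\tfrac12h^2\Lambda^{-1},\tag{10}$$
we have $\mathbb E\,u_tu_t^\top\preceq(1+CR+o(1))h^2\Lambda^{-1}/2$. The martingale Rosenthal inequality gives $\|u_t\|_q\le C_qh$ and $\|u_t'\|_q\le C_qh^{3/2}$. As $T$ is polynomial in $1/h$, the event
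$$\mathcal G=\Big\{\max_{t\le T}(|u_t|+|u_t'|)\le h^{1/2}\Big\}$$
has probability $1-O(h^\infty)$.

**Step 2: on $\mathcal G$ the projection never acts.** Inside $\mathcal C$ we have $|z_t'|\le4r$ and $R|e_t|=O(r^{4/3})$. So (9) reads
$$a_{t+1}=(I-h^4\Lambda)a_t+h^4O(r)+\zeta_t,$$
$$b_{t+1}=(1-h^3)b_t+h^3\big(V^\top(\theta_t-\theta_0)+O(r^{4/3})\big)+\zeta_t'.$$
If the projection has not yet acted, unrolling gives
$$|a_{t+1}|\le Cr+h^{1/2}<R,\qquad|b_{t+1}|\le r+Cr^{4/3}+h^{1/2}<3r,$$
for small $r$ and then small $h$. The claim follows by induction.

**Step 3: comparison with a linear filter.** For a sequence $v$ write $[v]^2=\mathbb E\,\mathbf 1_{\mathcal G}\sum_{t\le T}|v_t|^2$. Put
$$\tilde z=w-u,\qquad E^2=h^{-4}|e_1|^2+\sum_t|w_t'|^2+h^3T.$$
The filter $\mathcal K_A$ has norm at most $1/\lambda_{\min}(A)$ on $\ell^2$. Solving (9) for the errors therefore gives
$$[z']\le C(E+R[e]),\qquad[z-\tilde z]\le C(E+[z']+R[e]).$$
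Since $[e]\le[\tilde z]+[e-U\tilde z]$, for small $R$ these imply $[e-U\tilde z]\le C(E+R[\tilde z])$. Consequently
$$[\Gamma(\theta_0)^{1/2}e]^2+CR[e]^2\le[\Gamma_0^{1/2}\tilde z]^2+C'R[\tilde z]^2+C'E^2/R.$$

By (7), the left side bounds the regret of earning periods up to $O(h^\infty)$. On the right, drop $\mathbf 1_{\mathcal G}$. The cross terms between $w$ and $u$ then vanish, because $w$ is deterministic and $\mathbb Eu_t=0$. Insert the bound on $\mathbb E\,u_tu_t^\top$. Experiments add at most $\kappa h^2T(\Delta_\xi+Cr)$, and (5) follows. ∎

### B.2 Proof of Theorem 3.1

We use only that the Gaussian steps have covariance at most $\varepsilon^2I$. Fix $\delta$. By stationarity it suffices to study one epoch, of length $T_0=\lceil h^{-5}\rceil$.

**Step 1: moments of the walk.** We use the forward–backward martingale decomposition, as in Naor et al. (2006). Reversibility gives $\mathbb E[\theta_{t+1}\mid\theta_t]=\mathbb E[\theta_{t-1}\mid\theta_t]=:m_t$. Thus
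$$\theta_{t+1}-\theta_{t-1}=(\theta_{t+1}-m_t)-(\theta_{t-1}-m_t).$$
The two terms are forward and backward martingale differences with $L^q$ norms $O(\varepsilon)$. Summing over $t$ and applying Burkholder's inequality gives
$$\|\theta_{t+j}-\theta_t\|_q\le C_q\varepsilon\sqrt j.\tag{11}$$
Summation by parts gives
$$(\mathcal K_AU^\top\dot\theta)_t=\sum_{j\ge1}A(I-A)^{j-1}U^\top(\theta_t-\theta_{(t-j)\vee1}),$$
and likewise with $V$. Hence $\|w_t\|_4\le Ch$ and $\|w_t'\|_2\le Ch^{3/2}$ for each of the finitely many centres.

**Step 2: the pilot.** Let $n=\lceil h^{-5/2}\rceil$, and let $L_n$ be the average pilot log-likelihood. Let $L_*$ be its expectation when the parameter is frozen at $\theta_1$. By Assumption 2.3 and compactness, $L_*(\theta_1)-L_*(\vartheta)\asymp|\vartheta-\theta_1|^2$. So
$$|\tilde\theta-\theta_1|^2\le Ch^2+C\max_{\text{net}}|L_n-L_*|.$$
Given the path, the pilot observations are independent. By Rosenthal's inequality and (11), the maximum has $L^q$ norm at most $C_q(h^{-d/q}n^{-1/2}+\varepsilon\sqrt n)$. This is $O(h^{6/5})$ for $q\ge20d$. Thus $\|\tilde\theta-\theta_1\|_q\le C_qh^{3/5}$ for every $q$.

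With probability $1-O(h^\infty)$, both $\tilde\theta$ and the whole path of the epoch therefore lie within $\min_ir_i/6$ of $\theta_1$. On this event a centre $\theta^{(i)}$ is selected and the path stays within $r_i$ of it. Then (5) applies, conditionally on the path and the pilot.

The pilot costs $O(h^{-5/2})$. The last line of (5) has expectation $O(h^3T_0+h^{-14/5})$. Both are $o(h^2T_0)$.

**Step 3: the lag term.** A free walk moves $o(1)$ in probability during the epoch, and $\theta_1$ is uniform on an open set. So with probability $1-o(1)$ no step is cancelled. By Cauchy–Schwarz and $\|w_t\|_4\le Ch$, the complementary event contributes $o(h^2T_0)$ to the sum involving $w_t$ in (5).

When no step is cancelled, $w$ is the filter of the Gaussian steps taken after the pilot. These steps are independent of the selected index $i$, and (10) bounds the covariance of their filter.

Choose each radius so that the terms containing $CR$ add at most $\delta h^2T_0$. The regret of the epoch is then at most
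$$h^2T_0\Big(\frac1{|D|}\int_D\ \sup_{\theta'\in\bar D,\,|\theta'-\theta|\le\delta}K(\theta')\,d\theta+2\delta+o(1)\Big).$$
By Proposition 2.2(a) and dominated convergence, the average tends to $\bar K$ as $\delta\to0$. Since $T_0=o(\varepsilon^{-2})$, an incomplete last epoch is negligible. A diagonal choice of $\delta$ completes the proof. ∎

### B.3 Proof of Proposition 4.3

Translate so that $\theta_0=0$, and assume $H(\theta_0)\ne\{0\}$, since otherwise $K(\theta_0)=0$. It suffices to consider a sequence $h\to0$ and policies with $\mathrm{Reg}_T=O(h^2T)$.

Let $\bar\theta_t$ be the conditional mean of $\theta_t$ given the observations before period $t$. Put $e_t=\theta_t-\bar\theta_t$ and $Y_t=(\theta_t,\bar\theta_t)$. In both cases (i) and (ii),
$$\|Y_t\|_q\le C_qh^{3/4}\qquad(t\le T).\tag{12}$$

Extend $\Delta$ and $U(\cdot,\cdot)$ to all parameter values by composing with $\chi$. Let $F$ denote the information of $\theta\mapsto f_{\chi(\theta)}$. These functions are bounded, with bounded derivatives. By (12), the event $|Y_t|>h^{1/2}$ contributes $O(h^\infty)$ to each one-period expectation below. Off that event $\chi$ plays no role.

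**Step 1: splitting the regret.** Expand $\Delta(\cdot,x,p)$ around $\vartheta$. By (6), half its Hessian is $\Gamma(\vartheta,x)+O(\sqrt{\Delta(\vartheta,x,p)})$. Using $|e|^2\sqrt\Delta\le|e|\Delta+|e|^3$, we get
$$\Delta(\vartheta+e,x,p)\ge(1-C|e|)\Delta(\vartheta,x,p)+\nabla_\theta\Delta(\vartheta,x,p)\cdot e+e^\top\Gamma(\vartheta,x)e-C|e|^3.$$

Apply this at $(\bar\theta_t,e_t,x_t,p_t)$. The linear term has mean zero, because $(x_t,p_t)$ carries no information about $\theta_t$ beyond the past. Also $x_t$ is independent of $e_t$. With (12),
$$\mathbb E\Delta(\theta_t,x_t,p_t)\ge(1-Ch^{1/2})\,\mathbb E\Delta(\bar\theta_t,x_t,p_t)+\mathbb E\,e_t^\top\Gamma(\theta_0)e_t-Ch^{9/4}.$$

Set
$$M_h=\frac1{h^2T}\sum_t\mathbb EJ(\theta_t,\bar\theta_t,x_t,p_t).$$
The function $c$ is convex, positively homogeneous and Lipschitz, with $c(M)\asymp\|M\|$ (Appendix C.3). Lemma 4.2 and Jensen's inequality yield
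$$\frac{\mathrm{Reg}_T}{h^2T}\ge(1-o(1))\,c(M_h)+\frac1{h^2T}\sum_t\mathbb E\,e_t^\top\Gamma(\theta_0)e_t-o(1).\tag{13}$$
So $M_h$ is bounded, and along a subsequence $M_h\to M$.

**Step 2: smoothing the beliefs.** We have $\bar\theta_{t+1}=(1-\eta)\bar\theta_t+\mu_t$, with martingale differences $\mu_t$. Telescoping gives
$$\sum_{t<T}\mathbb E|\mu_t|^2=\mathbb E|\bar\theta_T|^2+(2\eta-\eta^2)\sum_{t<T}\mathbb E|\bar\theta_t|^2\le d\varepsilon^2T.$$
The inequality follows from $\mathbb E|\bar\theta_t|^2\le\mathbb E|\theta_t|^2$ and the same identity for $\theta_t$.

Let $m=\lceil h^{-3}\rceil$, and set $Y_t=0$ for $t\le1$. Over $j\le m$ steps, mean reversion contributes $O(j^2\eta^2h^{3/2})=O(j\varepsilon^2)$ in mean square. Therefore
$$\sum_{t\le T}\mathbb E|Y_t-Y_{t-j}|^2\le Cj\varepsilon^2T\qquad(j\le m).$$
Define $\tilde Y_t=m^{-1}\sum_{j=1}^mY_{t-j}$ and $\tilde U_t=U(\tilde Y_t)$. Since $\tilde Y_{t+1}-\tilde Y_t=(Y_t-Y_{t-m})/m$,
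$$\sum_{t\le T}\mathbb E\|\tilde U_t-U(Y_t)\|^2\le Ch^3T,\qquad\sum_{t<T}\mathbb E\|\tilde U_{t+1}-\tilde U_t\|^2\le Ch^9T.\tag{14}$$
Write $F_t=F(\theta_t,x_t,p_t)$. The first bound and Cauchy–Schwarz give
$$\frac1{h^2T}\sum_t\mathbb E\,\tilde U_t^\top F_t\tilde U_t\to M.\tag{15}$$

**Step 3: integration by parts.** Let $k=\dim H(\theta_0)$. Fix $a\in\mathbb R^d$ and a $C^1$ function $\varphi:[0,\infty)\to\mathbb R^k$ that vanishes on $[A,\infty)$. Put $\varphi_j=\varphi(h^4j)$. For $t\ge1+Ah^{-4}$ and $s\le t$, define
$$g_s=h^2\,\tilde U_s\,\varphi_{t-s}.$$
Then $g_1=0$. Moreover, $g_s$ depends only on $\theta_1,\dots,\theta_{s-1}$ and on observations before period $s$.

Let $\pi$ be the posterior density of $(\theta_2,\dots,\theta_t)$ given the observations before period $t$. The policy's own probabilities cancel from $\pi$. So
$$\begin{aligned}S_t&:=\sum_{s=2}^tg_s\cdot\nabla_{\theta_s}\log\pi\\&=\sum_{s<t}g_s\cdot\nabla_{\theta_s}\log f_{\chi(\theta_s)}(y_s\mid x_s,p_s)-\frac1\varepsilon\sum_{s<t}\big(g_{s+1}-(1-\eta)g_s\big)\cdot Z_s.\end{aligned}$$
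Reveal the variables of period $s$ in the order $(x_s,p_s),\,y_s,\,Z_s$. The terms above are then martingale differences. Hence
$$\mathbb ES_t^2=\sum_{s<t}\mathbb E\,g_s^\top F_sg_s+\varepsilon^{-2}\sum_{s<t}\mathbb E|g_{s+1}-(1-\eta)g_s|^2.\tag{16}$$

For fixed observations, $\pi$ is smooth with Gaussian tails, $\bar\theta_t$ is constant, and $g_s$ does not depend on $\theta_s$. Integrating by parts in each $\theta_s$ gives $\mathbb E[(a\cdot e_t)S_t]=-\mathbb E[a\cdot g_t]$. Expanding $\mathbb E(a\cdot e_t+S_t)^2\ge0$, we obtain
$$\mathbb E(a\cdot e_t)^2\ge2h^2\big(a^\top U\varphi(0)+O(h^{3/4})\big)-\mathbb ES_t^2.\tag{17}$$

**Step 4: summing over $t$.** By positive semidefiniteness and (15), the first term of (16) sums to at most
$$h^4\sum_j\varphi_j^\top\Big(\sum_s\mathbb E\,\tilde U_s^\top F_s\tilde U_s\Big)\varphi_j=h^2T\Big(\int_0^\infty\varphi^\top M\varphi+o(1)\Big).$$
For the second term put $j=t-s$, and write
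$$g_{s+1}-(1-\eta)g_s=h^2\tilde U_{s+1}(\varphi_{j-1}-\varphi_j)+h^2(\tilde U_{s+1}-\tilde U_s)\varphi_j+\eta h^2\tilde U_s\varphi_j.$$
Apply $\varepsilon^{-2}\sum_{t,s}\mathbb E|\cdot|^2$ to each piece, recalling that only $O(h^{-4})$ lags contribute.

- The first gives at most $h^2T\int|\varphi'|^2$, because $\tilde U_{s+1}$ has orthonormal columns.
- The second gives $O(h^{-6}\cdot h^4\cdot h^{-4}\cdot h^9T)=O(h^3T)$, by (14).
- The third gives $O(h^{-6}\eta^2T)=O(h^3T)$.

Combine the pieces by the triangle inequality in $L^2$. Since $h^{-4}=o(T)$, (17) implies
$$\liminf\frac1{h^2T}\sum_t\mathbb E(a\cdot e_t)^2\ge2a^\top U\varphi(0)-\int_0^\infty\big(\varphi^\top M\varphi+|\varphi'|^2\big).\tag{18}$$

**Step 5: optimizing.** By truncation, (18) extends to
$$\varphi(u)=\exp(-uM_\delta^{1/2})\,M_\delta^{-1/2}U^\top a,\qquad M_\delta=M+\delta I.$$
For this function,
$$\int_0^\infty(\varphi^\top M_\delta\varphi+|\varphi'|^2)=a^\top U\varphi(0)=a^\top UM_\delta^{-1/2}U^\top a,$$
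so the right side of (18) is at least this quantity. Sum over the columns $a$ of $\Gamma(\theta_0)^{1/2}$ and use (13):
$$\liminf\frac{\mathrm{Reg}_T}{h^2T}\ge c(M)+\operatorname{tr}(\Gamma_0M_\delta^{-1/2})\ge c(M_\delta)+\operatorname{tr}(\Gamma_0M_\delta^{-1/2})-C\delta\ge K(\theta_0)-C\delta.$$
The last step uses that $M_\nu\succeq M_\delta$ implies $M_\nu^{-1/2}\preceq M_\delta^{-1/2}$. Let $\delta\to0$. ∎

### B.4 Proof of Theorem 3.3

Take any sequence $\varepsilon\to0$ with associated horizons and policies. Cut time into blocks of length $T_1=\lfloor h^{-9/2}\rfloor=o(T)$. Let $\mathcal V_\varepsilon(\theta)$ be the expected regret of a block given that its first parameter is $\theta$, averaged over the complete blocks.

By the Markov property, given that parameter, the earlier history serves only as randomization for the policy. Fix a regular $\theta\in D$. Started there, the confined walk and the process of Proposition 4.3(i) can be coupled to produce the same block with probability $1-O(h^\infty)$. Hence
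$$\liminf\frac{\mathcal V_\varepsilon(\theta)}{h^2T_1}\ge K(\theta).$$
Every block starts from the uniform law on $D$, so Fatou's lemma proves the theorem. ∎

### B.5 Proof of Theorem 3.4

Put $\varepsilon^2=B/T$ and $h=\varepsilon^{1/3}$. Then $h^2T=B^{1/3}T^{2/3}$ and $h^{-6}\le T\le h^{-6/c}$.

**Upper bound.** Run Algorithm 1 from $\vartheta_1=\theta_0$. Here $\Lambda$ and $\Gamma_0$ are scalars. Orthogonal projections of the path satisfy (2), so Lemma 4.4 gives
$$\sum_tw_t^2\le(1+o(1))\frac{h^2T}{2\Lambda},\qquad\sum_t|w_t'|^2\le h^3T.$$
Also $h^{-4}r^2/R\le r^{4/3}h^2T$, because $B\ge1$. By (5),
$$\frac{\mathrm{Reg}_T}{h^2T}\le\kappa\Delta_\xi+\frac{\Gamma_0}{\Lambda}+Cr^{2/3}+o(1).$$
Let $T\to\infty$, then $r\to0$, and take the infimum over designs.

**Lower bound.** Let $v$ be a unit vector spanning $H(\theta_0)$. For small $\delta$, put
$$\Sigma_\delta=(1-2d\delta)vv^\top+\delta I.$$
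This matrix has trace $1-d\delta$, and $K(\theta_0;\Sigma_\delta)\to K(\theta_0;I)$ as $\delta\to0$ by (4).

Use the process of Proposition 4.3(ii) with innovations $\varepsilon\Sigma_\delta^{1/2}Z_t$. After a linear reparameterization, that proposition bounds the Bayes regret below by $(K(\theta_0;\Sigma_\delta)-o(1))h^2T$. Regret per period is bounded. It therefore suffices to show that the path is admissible with probability $1-O(h^\infty)$.

By (12), $\max_t|\theta_t-\theta_0|^2\le h^{5/4}$ with that probability. On this event the path stays in the ball of radius $r$, and $\chi$ is inactive. Let $Q_j$ be the left side of (2).

For $j>h^{-5}$, the same event gives, for small $h$,
$$Q_j\le4(T+j)h^{5/4}\le4j\big(Bh^{1/4}+h^{5/4}\big)\le jB.$$

Now let $j\le h^{-5}$. The autoregression satisfies
$$\mathbb E|\theta_{s+i}-\theta_s|^2\le\frac{2(1-(1-\eta)^i)}{\eta(2-\eta)}\,\varepsilon^2\operatorname{tr}\Sigma_\delta\le(1+\eta)\,i\,\varepsilon^2\operatorname{tr}\Sigma_\delta.$$
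Hence $\mathbb EQ_j\le(1+\eta)(1-d\delta)jB$. The linear map $Z\mapsto\dot\theta$ has norm at most $2\varepsilon$ on $\ell^2$. So $\sqrt{Q_j}$ is a $2j\varepsilon$-Lipschitz function of $Z$. Gaussian concentration gives
$$\Pr(Q_j>jB)\le e^{-c_\delta T/j}\le e^{-c_\delta/h}.$$
A union bound over $j\le h^{-5}$ proves admissibility. Let $\delta\to0$. ∎

## C Proofs of the Remaining Results

### C.1 Proof of Proposition 2.1

In case (a), continuity and the full support of $Q$ give
$$\ker\bar F(\theta,\vartheta)=\bigcap_x\ker A(x,p^*(\vartheta,x)),$$
which does not depend on $\theta$. Choose an interior $\vartheta$ at which the rank is largest. Finitely many values of $x$ supply a nonzero minor of that size. This minor is analytic in $\vartheta$, by the analytic implicit function theorem. It is therefore nonzero on an open set of full measure, and the rank is constant there.

In case (b), the rank of $\bar F$ always equals the dimension of the index. ∎

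### C.2 Proof of Proposition 2.2

(a) The design $Q\otimes\xi_0$ gives the uniform bound. Near a regular point, $U$ can be chosen continuously. Each fixed design then has a value continuous in $(\theta,\Sigma)$, so the infimum is upper semicontinuous.

The matrix $U^\top FU$ is positive semidefinite and continuous in $x$. Its $Q$-average at $p=p^*(\theta,x)$ is zero, so it vanishes there for every $x$. Since $p^*$ is interior, its first derivative in $p$ vanishes too. Thus $\|U^\top FU\|\le C\Delta$, by (6). A design of small cost therefore has small $M_\nu$ and large $P_\nu$, which gives $K>0$ when $U^\top\Gamma U\neq0$. If $U^\top\Gamma U=0$, scale any design to zero.

(b) Given $\nu$, replace each $x$ by a draw from $Q$ conditioned on the ball of radius $\varrho$ around $x$. By compactness, these balls have $Q$-mass bounded below. So the new $x$-marginal is at most $\kappa Q$ for some $\kappa$. Put the missing mass at the prices $p^*(\theta,x)$, where both cost and hidden information vanish. The resulting design has the required form. By uniform continuity, its cost and information converge to those of $\nu$ as $\varrho\to0$.

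(c) Information $m$ has least cost $m/\iota$. Minimizing
$$m/\iota+(v^\top\Gamma v)\,(m\,v^\top\Sigma^{-1}v)^{-1/2}$$
over $m>0$ gives (4). ∎

### C.3 Proof of Lemma 4.2

Designs can be added and rescaled, so $c$ is monotone, subadditive and positively homogeneous. The design $Q\otimes\xi_0$ gives $c(M)\le C\|M\|$. The bound $\|U^\top FU\|\le C\Delta$ gives $c(M)\ge\|M\|/C$. In particular $c$ is convex and Lipschitz. A point mass shows that
$$c(J(\theta_0,\theta_0,x,p'))\le\Delta(\theta_0,x,p')\qquad\text{for all }x,p'.\tag{19}$$

Put $u=p-p^*(\vartheta,x)$. Fix $u_0>0$ smaller than the distance from every optimal price to the boundary of $\mathcal P$. We claim that some $p'\in\mathcal P$ satisfies
$$\|J(\theta,\vartheta,x,p)-J(\theta_0,\theta_0,x,p')\|+|\Delta(\vartheta,x,p)-\Delta(\theta_0,x,p')|\le C\varrho|u|^2.\tag{20}$$

If $|u|>u_0$, take $p'=p$ and use Lipschitz continuity.

Otherwise take $p'=p^*(\theta_0,x)+u$. View $J$ and $\Delta$, evaluated at the price $p^*(\vartheta,x)+u$, as functions of $(\theta,\vartheta,u)$. As in Appendix C.2, both vanish at $u=0$ together with their first derivatives in $u$. Their second derivatives in $u$ are Lipschitz in $(\theta,\vartheta)$. Taylor's formula with integral remainder gives (20).

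Combining (19), (20), the Lipschitz property of $c$ and $|u|^2\le C\Delta(\vartheta,x,p)$ proves the lemma. ∎

### C.4 Proof of Lemma 4.4

Put $b=1-\lambda$ and $\gamma_i=\sum_t\dot\theta_t\cdot\dot\theta_{t+i}$. Let $Q_j$ be the left side of (2). Expanding the squares gives
$$\sum_{t\in\mathbb Z}|(\mathcal K_\lambda\dot\theta)_t|^2=\frac1{1-b^2}\sum_ib^{|i|}\gamma_i,\qquad Q_j=\sum_i(j-|i|)_+\,\gamma_i.$$
Also $b^{|i|}=\lambda^2\sum_{j\ge1}b^{j-1}(j-|i|)_+$. Therefore
$$\sum_{t\in\mathbb Z}|(\mathcal K_\lambda\dot\theta)_t|^2=\frac{\lambda^2}{1-b^2}\sum_{j\ge1}b^{j-1}Q_j\le\frac B{1-b^2}=\frac B{\lambda(2-\lambda)}.\qquad∎$$

### C.5 Proof of Corollary 3.2

List the epoch policies of Section 2.4, for all rational $(\delta,\varepsilon',\Sigma')$ for which they are defined, as $\pi_1,\pi_2,\dots$. Let $T_i$ be the epoch length of $\pi_i$.

In stage $n$, run each $\pi_i$ with $i\le n$ and $T_i\le n$ for $n^4$ periods. Then run the one with the highest observed average revenue for $n^6$ periods. Skip stages with no candidate.

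Fix the true $(\varepsilon,\Sigma)$. The transition kernel of the walk dominates a positive multiple of the uniform law on $D$. So the walk forgets its state geometrically fast. Each tested policy also restarts at least every $n$ periods.

Given any past, the observed average of a tested policy therefore has bias $O(n^{-3})$ and variance $O(n^{-3})$ around its stationary mean. The largest of the at most $n$ errors has expectation $O(1/n)$. Testing occupies a fraction $O(1/n)$ of the stage, and each stage is negligible relative to the time already elapsed. So the long-run regret per period is at most the infimum of those of the $\pi_i$.

Appendix B.2 applies whenever $\varepsilon^2\Sigma\preceq\varepsilon'^2\Sigma'$. Fix rational $\delta$ and $\Sigma'\succeq\Sigma$, and take rational $\varepsilon'\ge\varepsilon$ with $\varepsilon'/\varepsilon\to1$. Let $\varepsilon\to0$, then $\delta\to0$, then $\Sigma'\to\Sigma$. Proposition 2.2(a) and the reverse Fatou lemma give the bound $\bar K$. ∎
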